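# Corners Trap the Weights: Lower Bounds for One-Way Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-Way Averaging, due to Bénézit, Blondel, Thiran, Tsitsiklis and Vetterli, runs sum-weight gossip along geographic routes with no return trip. Their simulations suggested that it keeps the near-linear message cost of Path Averaging. We prove that it does not. In the simulated setting (unit square, radius $\sqrt{6\log n/n}$, same targets and hop counts), it needs $n^{3/2}/\mathrm{polylog}\,n$ messages to bring its worst-case error below $1/\mathrm{polylog}\,n$. The reason is that each corner captures weight $n/\mathrm{polylog}\,n$ and does not release it in that time. We also consider convex polygons with two acute angles, with the same radius and with targets kept a fixed distance away from the polygon. There, every choice of target and hop-count distributions needs $n^{1-o(1)}$ iterations to reach accuracy $1/(2n)$.**

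## I. Introduction

In distributed averaging, $n$ nodes compute the mean of their values by exchanging messages with their neighbors. On random geometric graphs, long routes speed this up. Geographic Gossip averages the two ends of a route and reaches accuracy $\epsilon$ with $O(n^{3/2}\log\epsilon^{-1}/\sqrt{\log n})$ messages [2]. Path Averaging averages the whole route and needs only $O(n\log\epsilon^{-1})$ messages, a bound proved on the torus with box-greedy routing [3]. Both algorithms send data back along the route.

Bénézit et al. [1] removed the return trip by using the sums and weights of Kempe, Dobra and Gehrke [4]. They proved that the resulting algorithm, One-Way Averaging, converges. From simulations they inferred that it diffuses as well as Path Averaging, and they asked for its speed and for the best distributions of targets and hop counts.

Later work on sum-weight algorithms proved exponential convergence [5], related the almost sure rate to a gap between Lyapunov exponents [6], and gave computable bounds on that rate [7]. These results do not determine how the cost of One-Way Averaging grows with $n$. We know of no earlier lower bound that separates it from Path Averaging.

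We give such a bound for the instance simulated in [1]. Up to logarithms, that instance costs at least as much as Geographic Gossip. Three facts cause this:

- A constant fraction of the routes hit the boundary and slide into a corner, carrying weight with them.
- A route that reaches a corner from far away points into that corner, and cannot carry the weight out.
- Only a fraction $\mathrm{polylog}(n)/n$ of the routes start near a corner.

No such accumulation is possible with doubly stochastic updates, which keep all weights equal to 1.

Section II recalls the algorithm and Section III states the results. Section IV studies greedy routes. Section V treats the square, and Section VI shows that at acute corners no tuning of the distributions removes the trap, as long as targets stay away from the area.

## II. Background on One-Way Averaging

Node $i$ holds a sum $s_i$ and a weight $\omega_i$, initially $x_i(0)$ and $1$. Its estimate of the average $x_{ave}$ is $x_i=s_i/\omega_i$.

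In each iteration, a uniformly random node $I$ draws a target $Z\sim\mathcal Z_I$ outside the convex area $\mathcal A$ that contains the network. It also draws an integer $H\ge2$ from $\mathcal H_I$. The *trail* $X_0=I,X_1,\dots$ moves at each hop to a uniformly random neighbor closer to $Z$, and ends when there is none. The *route* consists of the first $H$ nodes of the trail. Node $X_j$ adds what it receives to its own sum and weight, keeps a fraction $1/(H-j)$, and forwards the rest. The last node keeps everything.

Let $\mathbf D(t)$ be the stochastic matrix of iteration $t$. Put $\mathbf P(t',t)=\mathbf D(t')\cdots\mathbf D(t)$ and $\mathbf P(t)=\mathbf P(1,t)$. Then
$$\mathbf s(t)^T=\mathbf x(0)^T\mathbf P(t),\qquad \boldsymbol\omega(t)^T=\mathbf 1^T\mathbf P(t).$$

Given the routes, $\mathbf P(t)$ is the transition matrix of a *particle*. A particle off the route stays where it is. A particle at $X_j$ stays with probability $1/(H-j)$, and otherwise follows the next hop and repeats the rule. Equivalently, it lands at an index uniform in $\{j,\dots,H-1\}$, where indices beyond the end of the trail count as its last node.

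We use two measures of error. The first is
$$f(t)=\max_{\|\mathbf x(0)\|_\infty\le1}\|\mathbf x(t)-x_{ave}\mathbf 1\|_\infty ,$$
where the maximum is taken for the realized routes. This is the function used in the convergence proof of [1], and it is non-increasing [1, Lemma 4.1]. The second is the usual $\epsilon$-averaging time [3], in which the data are fixed in advance:
$$T_{ave}(\epsilon)=\sup_{\mathbf x(0)}\ \inf\Big\{t:\ \mathbb P\big[\|\mathbf x(t)-x_{ave}\mathbf 1\|_2\ge\epsilon\|\mathbf x(0)\|_2\big]\le\epsilon\Big\}.$$

## III. Lower Bounds

**Assumption 1:** $\mathcal A$ is a fixed convex polygon of unit area. The nodes are i.i.d. uniform in $\mathcal A$. The connection radius is $r=\sqrt{\kappa\log n/n}$, with $\kappa\ge6$ fixed. All targets are at distance at least $d_0$ from $\mathcal A$, with $d_0>0$ fixed.

**Assumption 2:** $\mathcal A$ is the unit square, and $H$ is uniform between $\lceil 1/(\sqrt2r)\rceil$ and $\lceil\sqrt2/r\rceil$. The target is $Z=I+3(U-I)/|U-I|$, with $U$ uniform in $\mathcal A$.

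With $\kappa=6$, this is the setting of [1, Section V-D].

**Theorem 3.1 (Main Theorem):** Under Assumptions 1 and 2, there is a constant $C$ such that the following holds with $T=n/\log^Cn$. With probability $1-o(1)$, the graph has a node $v$ such that, with probability $1-o(1)$ over the routes:

1. For all $\sqrt n\le t\le T$, each corner has a node of weight at least $n/\log^Cn$ within distance $r\log^Cn$.
2. For all $t\le T$, $f(t)\ge\log^{-C}n$.
3. If $\mathbf x(0)$ is the indicator of $v$, then at every $t\le T$ some estimate is at most $n^{-2}$, although $x_{ave}=1/n$.
4. The first $T$ iterations use $\Omega(T/r)=n^{3/2}/\log^{O(1)}n$ messages.

On the same graphs, $T_{ave}(\epsilon)\ge T\log\epsilon^{-1}$ for $e^{-n}\le\epsilon\le1/(2n)$.

Item 3 concerns the standard input for estimating the size of a network. On that input, the relative error is still at least $1-1/n$.

**Theorem 3.2 (All distributions):** Let Assumption 1 hold, and let $\mathcal A$ have at least two acute angles, as every triangle does. Fix $\eta>0$. With probability $1-o(1)$, the graph has the following property. For all distributions $\mathcal Z_i$ allowed by Assumption 1 and all $\mathcal H_i$, even if they depend on the graph, item 3 (with probability $1-o(1)$ over the routes) and the bound on $T_{ave}$ hold with $T=n^{1-\eta}$. If the hop counts are $\Omega(1/r)$, these $T$ iterations use $\Omega(T/r)$ messages with probability $1-o(1)$.

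The core of both proofs is that a particle near a corner stays there until a route starts near that corner. The right angle is the delicate case, because a route that comes down one wall is almost perpendicular to the other wall and may slide outward along it.

We show that sliding at a slope close to $1/\log n$ is stopped by gaps between nodes (Lemma 4.3). We also show that long routes follow their direction to within $O(1/\log n)$ (Lemma 4.4), so that larger outward slopes do not occur (Lemma 5.1). The small outward pushes that remain are undone by incoming routes (Lemmas 5.2 and 5.3). Lemma 5.4 measures how much weight is captured.

## IV. Greedy Routes

### A. Assumptions and Notations

Rescale lengths by $L=1/r$ and put $\ell=\log n$. The connection radius becomes $1$ and the node density becomes $N=\kappa\ell$. Positive constants $c,C$ may change from line to line, and $n$ is large.

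A quantity is *negligible* if it is smaller than every fixed power of $1/n$, uniformly in the nodes and targets involved. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Trails are self-avoiding, so union bounds over their nodes and segments, and over $n^2$ iterations, preserve this property. Probabilities are conditional on the graph unless stated otherwise.

We often use a standard drift bound. Suppose that a function $g$ has bounded increments, with conditional mean at most $-c$ for every hop that starts in a set $\Omega$. For a small $\lambda>0$, $\exp(\lambda g(X_k)+\lambda ck/2)$ is a supermartingale until $\Omega$ is left. Hence
$$\mathbb P\big[\exists k:\ X_0,\dots,X_{k-1}\in\Omega,\ \ g(X_k)-g(X_0)\ge h-ck/2\big]\le e^{-\lambda h}.\tag{1}$$

We study only corners of angle at most $90^\circ$. The corner is placed at the origin, with one side (*wall*) along the positive horizontal axis and the area above it. The *height* of a point $y$ is $y_2$.

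Write $\theta(y)=(Z-y)/|Z-y|$ and $\theta=\theta(0)$. For $|y|\le n^{1/10}$,
$$|y-Z|=|Z|-\langle\theta,y\rangle+O(n^{-1/4}).\tag{2}$$
So near the corner, $\langle\theta,\cdot\rangle$ increases along a trail, up to an error $O(n^{-1/4})$.

Let $F(y)$ be the convex set of points of the area that are within distance 1 of $y$ and closer to $Z$. Let $y+m(y)$ be its centroid. Up to area $O(1/L)$, $F(y)$ is a half-disc cut by the walls. At distance more than 1 from the walls, $m(y)=\frac4{3\pi}\theta(y)+O(1/L)$. When at most one wall is within distance 1, we have two further facts.

- **(F1)** If the wall is parallel to a unit vector $e$ and $\langle\theta(y),e\rangle\le-a<0$, with $a$ fixed, then $F(y)$ has area at least $c(a)$ and $\langle m(y),e\rangle\le-c(a)$.
- **(F2)** If the wall has inward normal $\nu$, cutting the half-disc by it can only increase the $\nu$-component of the centroid.

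For (F1), reverse the $e$-coordinate. This maps the part of the cut half-disc with positive $e$-coordinate into the cut half-disc. The image misses the sector of directions within angle $a/2$ of $-e$, and at least half of that sector lies in the cut half-disc. For (F2), the cut removes the points with the smallest $\nu$-coordinate.

A *sector* at $y$ is a set of points whose distance from $y$ lies in $[1/4,1]$ and whose direction lies in $[j^\circ,(j+40)^\circ]$, for an integer $j$. A node $w$ is an *$a$-pit* if $w_2\le a$ and no other node lies in $[w_1-1,w_1+1]\times[0,4a]$.

**Lemma 4.1:** Fix $\xi>0$ and let $1/N\le a\le1/10$. There is $\beta=\beta(\xi)\in(0,1/10]$ such that, with probability $1-o(1)$:

- **(G1)** Every unit disc has at most $CN$ nodes. Every sector at a node that is contained in the area has at least $cN$ nodes.
- **(G2)** Within distance $n^\beta$ of a corner, every convex subset of the area of diameter at most 2 has $N(\text{area}\pm C\xi)$ nodes.
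- **(G3)** Every stretch of wall of length $D_a=\ell^2e^{12aN}$ has an $a$-pit.

*Proof:* A sector has mean count at least $1.9\,\ell$, so Chernoff's bound and a union bound give (G1).

For (G2), use a grid of mesh $\xi$. The count in a cell deviates from its mean by more than $\xi^3N$ with probability at most $2n^{-c\xi^4}$. There are $O(n^{2\beta})$ relevant cells, so for small $\beta$ none of them deviates. The boundary of a convex set of diameter 2 meets $O(1/\xi)$ cells.

For (G3), first take a Poisson process of intensity $N$. A $3\times4a$ block on the wall has probability $aNe^{-12aN}$ of containing exactly one node, located in its middle third and at height at most $a$. Disjoint blocks are independent, so (G3) fails with negligible probability. Conditioning on exactly $n$ nodes multiplies probabilities by $O(\sqrt n)$. ■

We assume these properties for the finitely many values of $\xi$ and $a$ used below, with $\xi$ small. We also assume that each of the finitely many regions of area $\Theta(L^2)$ used below has $\Theta(n)$ nodes. By (G2), the mean hop from a node $y$ near a corner is $m(y)+O(\xi)$ whenever the area of $F(y)$ is bounded below.

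Call a node $y$ *free* if the area contains a sector at $y$ whose directions are all within $88^\circ$ of $\theta(y)$. Nodes farther than 1 from the boundary are free. By (G1), a free node has at least $cN$ closer neighbors, and with probability at least $c$ its hop reduces the distance to $Z$ by at least $c$.

### B. Routes Along a Wall

**Lemma 4.2:** Fix $W\ge1$. Suppose that in a set $\Omega$, hops from height above 1 change the height by at most $-c$ on average. Start a trail at height at most $W$, and stop it when it leaves $\Omega$. Then w.o.p. it never makes $\ell^2$ consecutive hops from height above 1. Moreover, there is $h_0=O(\log\ell)$, $h_0\ge W$, with the following property. For each $z$, with probability at least $3/4$, all visited nodes with $|y_1-z|\le1$ have height at most $h_0$.

*Proof:* The first claim follows from (1). A node that violates the second claim lies on an excursion above height $W$, which leaves from some node $w$ with $w_2\le W$. By (1), the excursion from a given $w$ reaches such a node with probability at most $Ce^{-c(h_0+|w_1-z|)}$. Each $w$ is visited at most once. By (G1), the sum over $w$ is at most $CNe^{-ch_0}$, which is at most $1/4$ for $h_0=C\log\ell$. ■

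**Lemma 4.3 (Pits stop trails):** Let $|\theta_1|\le a$, $\theta_2<0$ and $D_a\le n^{\beta/2}$. Consider a trail from a node $y$ with $y_2\le W$ and $|y|\le n^{\beta/2}$. W.o.p. it stays within distance $D_a\ell^C$ of $y$.

*Proof:* If $w$ is an $a$-pit and $w'$ is a neighbor of $w$, then $\langle\theta,w-w'\rangle\ge3a|\theta_2|-a>a$. By (2), a pit can be entered from any neighbor, and it ends the trail.

At a node of height above 1, $F$ contains all directions from $270^\circ$ to $354^\circ$, and none that rises more than $6^\circ$ above the horizontal. So Lemma 4.2 applies within distance $n^\beta$ of the corner.

We split the trail into attempts, each starting at height at most $W$. On each side, take the nearest pit that is at horizontal distance at least 2 from the current node and at least $D_a$ from the corner. If there is none on the side of the corner, the corner is within distance $O(D_a)$. The trail cannot pass a chosen pit $w$ without entering the column of points within horizontal distance $1/2$ of $w$. By Lemma 4.2, with probability at least $1/2$, it either stops first or enters one of the columns at height at most $h_0$.

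From a node $y'$ of the column with $y'_2>0.8$, ask the next node to lie in the disc of radius $1/20$ around $y'+(\pm1/20,-1/2)$, with the sign pointing toward $w$. This disc lies in $F(y')$ and in the column. By (G2), it is chosen with probability at least $c$. After $O(h_0)$ such hops, the trail is at $w$ or at a neighbor of $w$, and a neighbor chooses $w$ with probability at least $1/(CN)$. So each attempt ends the trail with probability at least $\ell^{-C}$.

After a failure, the next attempt starts as soon as the height is at most $W$. By Lemma 4.2, w.o.p. each attempt moves the trail by $O(D_a)$. W.o.p. there are at most $\ell^{C+2}$ attempts. ■

### C. Long Segments

Property (G2) gives the drift only to constant precision, and the right angle requires precision $O(1/N)$. To obtain it, we reveal the graph along the trail. Banaei et al. [8] studied a Markov approximation of such routes away from the boundary. We use instead an exact Markov description, which records the intensity of the unseen points, as is done for the greedy server in [9]. Renewal arguments for navigation on Poisson points appear in [10].

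**Lemma 4.4:** Let Assumption 2 hold and fix $\sigma>0$. With probability $1-o(1)$, the graph is such that w.o.p. the trail of an iteration satisfies both of the following.

(a) Whenever $X_i,\dots,X_{i+k-1}$ are free,
$$\Big|X_{i+k}-X_i-\sum_{j=i}^{i+k-1}m(X_j)\Big|\le Ck/N+\ell^C\sqrt k .$$

(b) If $I$ is at distance at least $\sigma L$ from the boundary, then during the first $\sigma L/2$ hops, the signed distance to the line $IZ$ changes by at most $\ell^C\sqrt k$ over any $k$ consecutive hops.

*Proof:* Fix $I$ and $Z$, and let the other nodes be Poisson with intensity $N$. We show that, under the joint law of graph and trail, the event that (G1) holds and (a) or (b) fails is negligible. The lemma then follows by the Mecke formula, conditioning on $n$ nodes, and Markov's inequality.

At hop $j$, give the nodes of $F(X_j)$ fresh independent marks, uniform in $[0,1]$, and move to the node with the smallest mark $u_j$. This reveals only the winner, its mark, and the absence of smaller marks. By induction, given $X_0,u_0,\dots,u_{j-1},X_j$, the nodes closer to $Z$ than $X_j$ are Poisson with intensity $N\rho_j$, where
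$$\rho_j(y)=\prod_{i<j}\big(1-u_i\mathbf 1_{F(X_i)}(y)\big).$$
On that region $1-b_j\le\rho_j\le1$, where $b_j$ is the sum of $u_i$ over the $i<j$ with $|X_i-Z|<|X_j-Z|+1$.

If $X_{j+1}$ exists, its density is proportional to $\rho_j$ on $F(X_j)$. The mean hop is therefore within $2\min(b_j,1)$ of $m(X_j)$. By Azuma's inequality, (a) follows once we show that w.o.p., on every free segment of length $k$,
$$\sum_j\min(b_j,1)\le Ck/N+\ell^C\sqrt k.\tag{3}$$

To prove (3), condition on a graph satisfying (G1). Let $\tau_i$ be the number of hops from $X_i$ until the distance to $Z$ has dropped by 1 or a non-free node is reached. Given the past, $\tau_i$ has an exponential tail, so w.o.p. all $\tau_i\le\ell^2$. The left side of (3) is then at most $\ell^2+1+\sum_iu_i\tau_i$, with the sum taken over the segment.

At a free node, $u_i$ is the minimum of at least $cN$ uniform variables and is independent of the future trail. So $u_i\min(\tau_i,\ell^2)$ has conditional mean at most $C/N$. It is bounded by $\ell^2$ and is determined $\lceil\ell^2\rceil$ hops later. Azuma's inequality in each residue class modulo $\lceil\ell^2\rceil+1$ gives (3).

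For (b), note that the first $3\sigma L/4$ hops are free and do not feel the boundary. By (3), for a suitable $M=\ell^C$, w.o.p. every run of $M$ of these hops contains at least $M/4$ even indices $j$ with $b_j\le1/2$.

Under the joint law, hop $j$ can be generated as follows. Draw a fresh Poisson process of triples $(y,u,u')$ with intensity $N$ on $F(X_j)\times[0,1]^2$. Among the triples with $u'\le\rho_j(y)$, take the one with the smallest $u$.

Call an even $j$ a *renewal* if $b_j\le1/2$ and, in both hops $j$ and $j+1$, the triple with the smallest $u$ overall has $u\le1/2$, has $u'\le1/4$, and gains at least $1/2$ toward $Z$. Given the past with $b_j\le1/2$, this has probability at least $c$. So, outside a negligible event, the first renewal time and the gaps between renewals are at most $2M$.

At a renewal, both triples are accepted whatever the past, since $\rho_j\ge1/2$ and $\rho_{j+1}\ge1/4$. After these two hops, the indices before $j$ affect neither $\rho$ nor $b$. Hence, given the past and a renewal at $j$, the law of the next $2M+2$ hops and of their renewals is invariant under reflection in the line $X_jZ$.

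Let $\vartheta_j$ be the polar angle of $X_j$ around $Z$, with $\vartheta_0=0$. Take its increments between successive renewals, and set an increment to zero if the gap exceeds $2M$. These increments are conditionally symmetric and of size $O(M/L)$. Azuma's inequality gives $|\vartheta_{i+k}-\vartheta_i|\le\ell^C\sqrt k/L$ for all $i,k$ in the stated range. The signed distance is $|X_j-Z|\sin\vartheta_j$, and $k\le L$, so (b) follows. ■

## V. Trapping in the Square

Let $B(K)=[0,K]^2$ and $\delta=\sqrt{\log\ell}/N$. Then $\delta N\to\infty$ and $D_\delta\le\ell^3$. Call a target, or its route, *inward* if $\theta_1\le\delta$ and $\theta_2\le\delta$. In this section, $K$ denotes a fixed power of $\ell$.

### A. Routes That Reach a Corner

**Lemma 5.1:** For each $K$ there is $K'=\ell^{O(1)}$ such that w.o.p. a trail that starts outside $B(K')$ and visits $B(K)$ has an inward target.

*Proof:* By symmetry, suppose $\theta_1>\delta$. Put $K''=(2K+2)/\delta$ and $K'=K''+k+1$, where $k$ is a large power of $\ell$, rounded to an integer.

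Let $y\in B(K')$ be a node that precedes the visit to $B(K)$ and has $y_2\le1$. By (2), $\delta y_1\le2K+2$, so $y\in B(K'')$. Therefore the $k$ hops before the first entrance into $B(K'')$ all start at height above 1.

Their starting nodes are free, because $\theta_1>0$. By (F2), the first component of $m$ is at least $0.4\,\delta$ at each of them. By Lemma 4.4(a), these hops increase the first coordinate by at least
$$0.4\,\delta k-Ck/N-\ell^C\sqrt k>K''.$$
This is impossible for a segment that ends in $B(K'')$. ■

Fix a small constant $\sigma>0$. Call an iteration *aimed* if $I\in[10\sigma L,11\sigma L]\times[\sigma L,2\sigma L]$ and the direction of $Z-I$ is within $1^\circ$ of $225^\circ$. An iteration is aimed with probability at least $c$.

**Lemma 5.2:** There are $K_0=\ell^{O(1)}$ and a constant $C_1$, both independent of $K$, such that:

(a) W.o.p. an aimed route sends a particle from any of its nodes into $B(K_0)$ with probability at least $0.98$.

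(b) Suppose that a particle is at a node of $B(K)\setminus B(K_0)$ within distance $W$ of a wall. With probability at least $\ell^{-C_1}$, the next iteration is aimed, or is the mirror image of an aimed iteration, and sends the particle into $B(K_0)$.

*Proof:* (a) For small $\sigma$, an aimed trail stays in $B(20\sigma L)$, since its distance to $Z$ decreases. In that box, $\theta(y)$ is within $2^\circ$ of $225^\circ$. Every node with $y_1>1$ is then free, through the sector $[140^\circ,180^\circ]$. By (1), w.o.p. the trail reaches $y_1\le1$ within $C\sigma L\le L/100$ hops.

By Lemma 4.4(a), there is $M=\ell^C$ such that any $k\ge M$ consecutive hops from nodes with $y_1,y_2>1$ lose height at least $k/4$. So the trail reaches height at most 1 while $y_1\ge\sigma L$. From then until $y_1\le1$, its excursions above height 1 last at most $M$ hops. It therefore reaches $y_1\le1$ at height at most $M+2$, and by (2) it then stays in $B(K_0)$, where $K_0=3M$.

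Since $H\ge L/\sqrt2$, the landing index exceeds $L/100$ with probability at least $0.98$.

(b) By symmetry, let the node $v$ have $v_2\le W$ and $v_1>K_0$. By the proof of (a), it suffices to show that an aimed trail visits $v$ with probability at least $\ell^{-C}$.

Consider its first node with $y_2\le1$ and $y_1\le v_1+2K_0$. W.o.p. this node exists and has $y_1\ge v_1+K_0$. Apply Lemma 4.2 from there. With probability at least $1/2$, the first node with $y_1\le v_1+10h_0$ has height at most $h_0$.

Now ask each hop from a node $y$ to land within distance $1/20$ of $y+(-1/2,\pm1/5)$, with the sign pointing toward the level $\max(v_2,1/4)$. Each such hop has probability at least $c$, by (G2). After $O(h_0)$ hops, we reach a node with
$$0.3<y_1-v_1\le0.85,\qquad -1/4\le y_2-v_2\le1/2 .$$
The node $v$ is a closer neighbor of this node, and is chosen with probability at least $1/(CN)$. The total probability is at least $\ell^{-C}$. ■

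### B. The Trap

Call an iteration *remote* if it starts outside $B(K')$ and outside the three corresponding boxes at the other corners. Conditioned on being remote, iterations are still i.i.d., and probabilities within one iteration increase by a factor at most $1+o(1)$. Aimed iterations are remote.

**Lemma 5.3 (Trap):** For a suitable $K$, a particle that starts in $B(K_0)$ w.o.p. stays in $B(K)$ throughout $n^2$ remote iterations.

*Proof:* Follow the particle hop by hop until it leaves $B(K)$. By Lemma 5.1, we may also stop if a route that is not inward meets it. The decision to follow a hop is independent of the neighbor chosen. So each hop of the particle goes to a uniformly random closer neighbor, given the past.

For an inward target, $\min(\theta_1,\theta_2)\le-0.7$. The *facing wall* is the bottom wall if $\theta_2\le\theta_1$, and the left wall otherwise. We write the estimates for the first case.

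Let $g$ vanish on $[0,2]$, with $g'$ increasing linearly from 0 to 1 on $[2,W-1]$ and equal to 1 afterwards. Put $\varphi(y)=g(y_1)+g(y_2)$. Call a hop *safe* if it starts farther than $W$ from the facing wall.

On a safe hop, $g(y_2)$ changes by at most $-c$ on average, by (F1). The term $g(y_1)$ does not change if $y_1\le1$. Otherwise its mean change is at most $O(\delta+\xi+1/W)$. For small $\xi$ and large $W$, safe hops therefore decrease $\varphi$ by at least $c/2$ on average.

Call an iteration *risky* if the particle is on the route and is at, or is carried to, a node within distance $W$ of the facing wall. A *wall node* is a node within distance $W$ of either wall. The following four statements hold w.o.p., with exponents independent of $K$.

*(i) Every run of consecutive safe hops raises $\varphi$ by at most $\ell^2$.* This is (1).

*(ii) In a risky iteration, the trail from the first such node onward raises $\varphi$ by at most $\ell^{C_2}$.* By (F1) and Lemma 4.2, the excursions above height 1 last at most $\ell^2$ hops, which bounds the height. If $\theta_1\le-\delta$, then by (2) the first coordinate increases by at most $(W+1)/\delta$. If $|\theta_1|\le\delta$, Lemma 4.3 applies.

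*(iii) Among any $\ell^5$ successive risky iterations, one leaves the particle on a wall node.* Fix a route with the excursion bound of (ii), and condition on the iteration being risky. The landing index is uniform on an interval that begins at a wall node. If the trail ends early, it ends at height at most 1, by (F1) and (G2). So at least a fraction $1/(\ell^2+2)$ of these indices correspond to wall nodes.

*(iv) Among any $\ell^{C_1+2}$ successive iterations that begin with the particle on a wall node outside $B(K_0)$, one sends it into $B(K_0)$.* This follows from Lemma 5.2(b).

By (iii) and (iv), at most $J=\ell^{C_1+8}$ risky iterations have occurred since the last iteration that began with the particle in $B(K_0)$. By (i) and (ii), at all times
$$\varphi\le2K_0+(J+1)(\ell^2+\ell^{C_2}).$$
The right side does not depend on $K$, and $\varphi(y)\ge y_1+y_2-2W$. If $K$ is a large enough power of $\ell$, the particle never leaves $B(K)$. ■

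### C. The Captured Weight

The *head* of an aimed route is the set of its first $\lfloor\sigma L/2\rfloor$ nodes. Other routes have an empty head. We must rule out that all heads run through the same few nodes. The overlap count below follows Córdoba's argument for the Kakeya problem [11].

**Lemma 5.4:** There is $t_0\le\sqrt n$ with the following property. Let $G$ be the set of nodes that lie on exactly one of the first $t_0$ routes, and lie in its head. Then w.o.p. $|G|\ge n/\ell^C$.

*Proof:* Let $p(v)$ be the probability that $v$ is in the head of a route, and $q(v)$ the probability that it is on the route. Then $\sum_vp(v)\ge cL$ and $\sum_vq(v)\le2L$. We first show that
$$\sum_vp(v)^2\le\ell^{C_3}.\tag{4}$$

The left side is the expected overlap of two independent heads. Discarding a negligible event, both heads satisfy Lemma 4.4(b), and by (1) any $k$ of their consecutive hops cover distance at least $ck-\ell^2$. Let $\alpha$ be the angle between their lines $IZ$ and $I'Z'$.

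Suppose that two common nodes are at distance $d\ge\ell^2$. Each head joins them in $O(d)$ hops. Their difference therefore has a component at most $\ell^C\sqrt d$ perpendicular to each line, which forces $d\le\ell^C/\alpha^2$. So the overlap is at most $\min(L,\ell^C/\alpha^2)$.

Fix the first head and let $\alpha_0\ge L^{-1/2}$. If the heads meet and $\alpha\le\alpha_0$, then $I'$ is within distance $\alpha_0L+\ell^C\sqrt L$ of the line $IZ$. By (G1), this has probability at most $\ell^C\alpha_0$. Given $I'$, the event $\alpha\le\alpha_0$ has probability $O(\alpha_0)$. Hence each of the $O(\ell)$ dyadic ranges of $\alpha$ contributes at most $\ell^C$ to the expected overlap, and so does the range $\alpha\le L^{-1/2}$. This proves (4).

Let $\Lambda=\ell^{C_3+1}$. At most $2L^2/\Lambda$ nodes have $q(v)>\Lambda/L$. By (4) and Cauchy–Schwarz, these nodes contribute $o(L)$ to $\sum_vp(v)$. With $t_0=\lfloor L/(2\Lambda)\rfloor$,
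$$\mathbb E|G|=\sum_vt_0\,p(v)\,(1-q(v))^{t_0-1}\ge ct_0L\ge n/\ell^C .$$
Changing one route changes $|G|$ by at most $4L$. By the bounded differences inequality, $|G|<\mathbb E|G|/2$ has probability at most $e^{-ct_0}$. ■

*Proof (Theorem 3.1):* By (G1), an iteration fails to be remote with probability $\pi\le\ell^{O(1)}/n$. Choose $C$ so large that $\pi T=o(1)$. The first $T$ iterations are then all remote with probability $1-o(1)$.

Condition on the first $t\le n^2$ iterations being remote. Lemma 5.3, Markov's inequality and a union bound give, w.o.p. and at each corner,
$$\sum_{w\notin B(K)}\mathbf P_{vw}(t',t'')\le n^{-3}\quad\text{for all }v\in B(K_0),\ t'\le t''\le t.\tag{5}$$
Let $S$ and $S'$ be the sets of nodes in the boxes $B(K)$ at two different corners.

*Item 3.* Take a node $v$ in the box $B(K_0)$ of the first corner, and let $\mathbf x(0)$ be its indicator. By (5), the sums in $S'$ total at most $n^{-3}$. By (5) at the second corner, the weights in $S'$ total at least $1/2$. So some estimate in $S'$ is at most $2n^{-3}$.

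*Averaging time.* That estimate has error at least $1/(2n)\ge\epsilon$, and $\|\mathbf x(0)\|_2=1$. For every $t\le T\log\epsilon^{-1}\le n^2$, such an error occurs with probability at least
$$\tfrac12(1-\pi)^t\ge\tfrac12\epsilon^{2\pi T}>\epsilon .$$

*Item 1.* A particle that starts in $G$ does not move until an aimed route meets it. By Lemma 5.2(a) and (5), $\sum_{w\in S}\mathbf P_{vw}(t)\ge0.9$ for all $v\in G$ and $t_0\le t\le T$. So $S$ has weight at least $0.9|G|$, and it has only $\ell^{O(1)}$ nodes.

*Item 2.* Let $G'$ be the set of Lemma 5.4 for the second corner. The sets $G$ and $G'$ are disjoint. Trim them to the same size, and take $\mathbf x(0)=\mathbf 1_G-\mathbf 1_{G'}$, so that $x_{ave}=0$. For $t_0\le t\le T$, the sums in $S$ total at least $0.8|G|$ and the weights total at most $n$. Hence $f(t)\ge0.8|G|/n$. Since $f$ is non-increasing, the bound also holds before $t_0$. Increasing $C$ gives items 1 and 2 as stated.

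*Item 4.* With probability at least $c$, a route starts at distance at least $cL$ from the boundary. It then makes $\Omega(L)$ hops, because interior nodes are free. Chernoff's bound completes the proof. ■

*Remark:* The slowdown does not come from a lack of traffic at the corners. By Lemma 5.2(b), the wall nodes considered there are visited once every $\ell^{O(1)}$ iterations, far more often than an average node.

## VI. Trapping at Acute Corners

At an acute corner, every route that arrives from far away pushes the particle inward. No aimed routes are needed, so the distributions can be arbitrary.

Let the walls point along $e=(1,0)$ and along the unit vector $e'$ at angle $\gamma<90^\circ$. Choose $\xi$ small in terms of $\gamma$, and let $\beta=\beta(\xi)$. Put
$$\zeta=\min(\beta/2,\eta/3),\qquad K=\ell^3,\qquad K'=n^\zeta .$$
Fix $0<a\le\min(1/10,\zeta/(24\kappa))$ with $\arcsin a\le(90^\circ-\gamma)/2$. Then $D_a\le\ell^2n^{\zeta/2}$.

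**Lemma 6.1:** For any target with $\max(\langle\theta,e\rangle,\langle\theta,e'\rangle)>-a$, a trail from any node with $|y|>K'$ w.o.p. does not reach $|y|\le K$.

*Proof:* By a union bound, we may start at a node with $K'-1\le|y|\le K'$ and stop when $|y|>K'$. By symmetry, assume $\langle\theta,e\rangle\ge\langle\theta,e'\rangle$. The polar angle of $\theta$ then lies between $-90^\circ-\arcsin a$ and $\gamma/2$.

If this angle is at least $-(90^\circ-\gamma)/2$, then $\langle\theta,y\rangle\ge c|y|$ throughout the corner, and (2) proves the claim.

Otherwise, $\theta_2<0$, and $\theta$ is within $45^\circ+\gamma/2$ of the inward normal $\nu'$ of the wall along $e'$. By (F2) and (G2), hops from height above 1 increase $\langle y,\nu'\rangle$ by at least $c(\gamma)$ on average. By (1), w.o.p., up to and including the first node of height at most 1,
$$|X_k|\ge\max(K'-1-k,\ ck/2-\ell^2)\ge c'K'$$
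for a constant $c'>0$.

Consider that first node $y$, if it exists. If $\theta_1\ge a$, then $\langle\theta,y\rangle\ge ac'K'-2>K+1$, and (2) proves the claim. If $|\theta_1|\le a$, Lemma 4.3 keeps the trail within distance $D_a\ell^C=o(K')$ of $y$. ■

*Proof (Theorem 3.2):* Call an iteration remote if it starts farther than $K'$ from each of the two acute corners. Whatever the distributions, an iteration fails to be remote with probability $\pi=O(\ell\,n^{2\eta/3-1})$. So $\pi T=o(1)$.

By Lemma 6.1, during $n^2$ remote iterations, w.o.p. every route that reaches $|y|\le K$ has $\langle\theta,e\rangle\le-a$ and $\langle\theta,e'\rangle\le-a$. Consider such a target and a node with $W\le|y|\le K$, where $W$ is a large constant. A hop $\Delta$ changes $|y|$ by $\langle\Delta,y/|y|\rangle+O(1/W)$. There are two cases.

- If $y$ is farther than 1 from both walls, write $y/|y|=\lambda e+\lambda'e'$, where $\lambda,\lambda'\ge0$ and $\lambda+\lambda'\ge1$. This gives $\langle m(y),y/|y|\rangle\le-0.4\,a$.
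- If $y$ is within distance 1 of a wall, say the one along $e$, then it is farther than 1 from the other, and $y/|y|=e+O(1/W)$. Fact (F1) gives $\langle m(y),e\rangle\le-c(a)$.

Apply (G2) again, with a finer mesh that depends on $a$. This is possible because $K=n^{o(1)}$. For large $W$, each of these hops decreases $|y|$ by at least a positive constant on average.

By (1), a particle that starts in $|y|\le W$ w.o.p. stays in $|y|\le W+1+\ell^2<K$ during $n^2$ remote iterations. This holds whatever the hop counts. So (5) holds at both corners, with the discs of radii $W$ and $K$ in place of $B(K_0)$ and $B(K)$. The smaller discs contain nodes, by (G2).

Item 3, the bound on $T_{ave}$ and the message count now follow as in the proof of Theorem 3.1. The graph properties we used do not involve $\mathcal Z_i$ or $\mathcal H_i$, and all estimates are uniform in the target. The conclusion therefore holds for all allowed distributions on the same graphs. ■

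## VII. Conclusion

On the square, with the routes simulated in [1], One-Way Averaging needs $n^{3/2}/\mathrm{polylog}\,n$ messages. This does not contradict the measurements reported there. The effect is asymptotic, and even at $n=10^4$ the square is only about 13 radii wide.

With two acute corners and distant targets, no distributions reduce the number of iterations needed for accuracy $1/(2n)$ below $n^{1-o(1)}$. A near-linear message cost is then possible only if the mean route length is $n^{o(1)}$.

We have not proved a matching upper bound, and our results do not determine the almost sure rate as $t\to\infty$ on a fixed graph. Obtuse corners and smooth boundaries also remain open. Routes can slide past them, so our trapping argument does not apply.
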